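\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\oF}{\overline{F}}

\begin{document}

\title[Regular variation from the tails of matrix images]
{Regular variation of a nonnegative random sequence from the tails of its matrix images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many risk indicators of a nonnegative random sequence $X$ are tail
probabilities of $\|AX\|$, where $A$ is a matrix. Fix a monotone norm between
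the $\ell^\infty$ and $\ell^1$ norms. Let $X$ take values in the completion $E$
of the finitely supported sequences, and let $\|X\|$ be regularly varying with
index $\alpha>0$. Suppose that $\P(\|AX\|>x)/\P(\|X\|>x)$ converges for every
bounded nonnegative matrix $A$. With no tightness assumption, we prove that the
limit is $\E\|A\Theta\|^\alpha$ for a nonnegative random sequence $\Theta$ of
norm one. This sequence need not lie in $E$, and every such $\Theta$ arises
from an $X$ of finite random length. If the limit exists for all bounded real
matrices, the formula persists, and the $\Theta$ that arise are exactly those
whose mean lies in $E$. We deduce for which monotone norms and which indices
the existence of the limits implies that $X$ is regularly varying. For the
$\ell^p$ norm and nonnegative matrices, the implication fails exactly when
$p=\infty$ or when both $p$ and $\alpha/p$ are integers.
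\end{abstract}

\maketitle

\section{Introduction}

In non-life insurance and in dietary risk assessment, claims or intakes form a
nonnegative random sequence $X$, often of finite but random length. Many risk
indicators are tail probabilities of a norm of a linear image of $X$. A
diagonal matrix and the $\ell^1$ norm give the discounted aggregate claim. A
triangular matrix and the $\ell^\infty$ norm give the ruin probability of a
shot noise process.

Tillier and Wintenberger \cite{TW} turned this observation into a method. They
fix a norm with
\begin{equation}\label{eq:between}
\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1
\end{equation}
and define regular variation in the corresponding completion $E$ of the
finitely supported sequences. For a sequence $X(N)$ of $N$ asymptotically
independent claims and a random matrix $A(N)$, they compute the tail of
$\|A(N)X(N)\|$ under a moment condition. A further argument then gives the
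spectral measure.

We ask whether statements of the first kind already contain those of the
second kind. If $X$ is regularly varying in $E$ with index $\alpha$, and
$\Theta$ is distributed as its spectral measure, then the \emph{tail constant}
\begin{equation}\label{eq:c}
c(A)=\lim_{x\to\infty}\frac{\P(\|AX\|>x)}{\P(\|X\|>x)}
\end{equation}
exists for every bounded matrix $A$, and
\begin{equation}\label{eq:rep}
c(A)=\E\|A\Theta\|^\alpha .
\end{equation}
Suppose conversely that $\|X\|$ is regularly varying and that the limits
\eqref{eq:c} exist, with nothing known about their values. Must they have the
form \eqref{eq:rep}? Must $X$ be regularly varying?

We answer both questions for every $\alpha>0$ and every monotone norm
satisfying \eqref{eq:between}. This class contains all the norms used in the
applications of \cite{TW}; we do not treat non-monotone norms. The first answer
is always yes, provided that $\Theta$ may take values in the space $\hE$ of all
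sequences of finite norm. The distinction between $E$ and $\hE$ is easiest to
see for the $\ell^\infty$ norm, where $E=c_0$ and $\hE=\ell^\infty$. Among
nonnegative random sequences of norm one, the possible $\Theta$ are then:
\begin{itemize}
\item all of them, if \eqref{eq:c} exists for all bounded nonnegative matrices;
\item those with $\Theta_j\to0$ in probability, if \eqref{eq:c} exists for all
bounded real matrices;
\item those with $\Theta_j\to0$ almost surely, if $X$ is regularly varying.
\end{itemize}
The second answer is yes apart from exactly two obstructions: $\hE$ may be
larger than $E$, or $\|\cdot\|^\alpha$ may be a polynomial (on the positive
cone, if only nonnegative matrices are used).

For linear forms on $\R^d$, the second question is the Cram\'er--Wold problem
for regular variation. Basrak, Davis and Mikosch \cite{BDM} answered it
positively for non-integer $\alpha$. Hult and Lindskog \cite{HL}, following
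Kesten, gave counterexamples for integer $\alpha$. Boman and Lindskog
\cite{BL} obtained positive results for integer $\alpha$ under support
conditions, using the one-sided tails of all real linear forms. For regular
variation in infinite dimension we refer to \cite{LRR,MS}. The closest
criteria that we know are those of Cl\'emen\c{c}on, Huet and Sabourin
\cite{CHS} in Hilbert spaces, and of Basrak, Milin\v{c}evi\'c and Molchanov
\cite[Sections 3.7 and 4.3]{BMM} in Banach spaces and $\ell^p$. They supplement
finite-dimensional convergence with an approximation or compactness condition.
For ordinary weak convergence, Grinblat \cite{Gr} replaced tightness by the
convergence of a specially chosen norm to the norm of a prescribed limit. Here
the norm is given, no limit is prescribed, and no condition is imposed on the
remote coordinates. We also show that nonnegative linear forms alone suffice
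only when $E=\ell^1$ and $\alpha$ is not an integer.

The main point is that the existence of the tail constants prevents any part
of them from being lost at infinity, even when the angular laws are not tight.
Our proofs of this fact start from the sliding hump argument behind the
theorems of Schur and Nikodym \cite{Di}. For nonnegative matrices we combine it
with a self-bounding inequality of the type used in \cite{BLM}. For real
matrices we combine it with a localisation in the dual ball. We also borrow
the differentiation argument of Leshno, Lin, Pinkus and Schocken \cite{LLPS}
for non-polynomial ridge functions, James's almost isometric copies of $c_0$
\cite{Ja}, the classical divergent martingales in $c_0$ \cite{DU}, and the
idea of alternating between two angular laws with equal moments \cite{HL}.

Section 2 introduces the spaces and the assumptions, and Section 3 states the
main results. In Section 4 we apply them to random matrices and to the model of
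\cite{TW}. The main proofs are in Section 5.

\section{Framework and assumptions}

\subsection{The spaces $E$ and $\hE$}
Let $\N=\{1,2,\ldots\}$, and let $c_{00}$ be the space of finitely supported
real sequences, with canonical basis $(e_j)$. The following assumption on the
norm of $c_{00}$ holds throughout the paper. It implies \eqref{eq:between}.

\begin{itemize}
\item[\textbf{(A0)}] \textbf{Monotone norm:} $\|e_j\|=1$ for all $j$, and
$\|u\|\le\|v\|$ whenever $|u_j|\le|v_j|$ for all $j$.
\end{itemize}

For $B\subset\N$, let $P_B$ be the projection on the coordinates in $B$. Put
$P_d=P_{\{1,\ldots,d\}}$ and $Q_d=I-P_d$. We extend the norm to all real
sequences by $\|u\|=\sup_d\|P_du\|$. This extension is lower semicontinuous
for coordinatewise convergence. Define
\[
\hE=\{u:\|u\|<\infty\},\qquad E=\{u:\|Q_du\|\to0\}.
\]
Then $E$ is the completion of $c_{00}$, and its positive cone $E_+$ is the
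space $c_{\|\cdot\|}$ of \cite{TW}. We write
$\hS=\{u\in\hE_+:\|u\|=1\}$. All these sets carry the product $\sigma$-field,
which on $E$ is the Borel $\sigma$-field.

A real matrix $A=(a_{ij})_{i,j\ge1}$ is \emph{bounded} if
\[
\|A\|=\sup\{\|Au\|:u\in c_{00},\ \|u\|\le1\}<\infty .
\]
Equivalently, the induced norms of its $n\times n$ corners are bounded. Let
$\A$ be the set of bounded matrices, and $\A_+$ the subset of those with
nonnegative entries. By \textbf{(A0)}, $\sum_j|a_{ij}u_j|\le\|A\|\|u\|$ for
$u\in\hE$. Thus $Au$ is defined row by row on $\hE$, and
$\|Au\|\le\|A\|\|u\|$. Moreover,
\begin{equation}\label{eq:mon}
\|AP_du\|\uparrow\|Au\|,\qquad A\in\A_+,\ u\in\hE_+ .
\end{equation}
In the same way, every $f\in E^*$ extends to $\hE$ as the absolutely
convergent series $f(u)=\sum_jf(e_j)u_j$. The functional $|f|$ with
coefficients $|f(e_j)|$ has the same norm as $f$.

\subsection{Assumptions}
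We consider the following conditions on a random sequence $X$.

\begin{itemize}
\item[\textbf{(A1)}] \textbf{Tail of the norm:} $X$ takes values in $E_+$, and
$V(x)=\P(\|X\|>x)$ is regularly varying with index $-\alpha$, where $\alpha>0$.
\item[\textbf{(T+)}] \textbf{Nonnegative matrices:} the limit \eqref{eq:c}
exists for every $A\in\A_+$.
\item[\textbf{(T)}] \textbf{Real matrices:} the limit \eqref{eq:c} exists for
every $A\in\A$.
\end{itemize}

The coordinates of $X$ may have different laws and any dependence. If $X$ has
finite random length, this length may depend on the entries.

\begin{definition}
Assume \textbf{(A1)}, and let $\Theta^{(x)}$ have the law of $X/\|X\|$ given
$\|X\|>x$. As in \cite{TW}, $X$ is \emph{regularly varying} if $\Theta^{(x)}$
converges in law in $E$ as $x\to\infty$. A \emph{spectral vector} of $X$ is any
limit in law of $\Theta^{(x_n)}$ in the product space $[0,1]^\N$, for some
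sequence $x_n\to\infty$.
\end{definition}

Spectral vectors exist by compactness. Under \textbf{(A1)} alone they need not
be unique in law, and they may vanish. Regular variation implies \textbf{(T)}
by continuous mapping, and it is unaffected by passing to an equivalent norm;
see \cite{LRR,MS}.

\begin{definition}
We call $\|\cdot\|^\alpha$ \emph{positively polynomial} if, for each $n$, it
agrees with a polynomial on $\R_+^n$. We call it \emph{polynomial} if, for each
$n$, it agrees with a polynomial on $\R^n$.
\end{definition}

Either property forces $\alpha\in\N$.

\section{Tail constants and regular variation}

\subsection{Nonnegative matrices}
Our first result describes all possible systems of tail constants.

\begin{theorem}\label{th:pos}
Assume \textbf{(A0)} and let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $X$ satisfies \textbf{(A1)} and \textbf{(T+)}, every spectral
vector $\Theta$ of $X$ lies in $\hS$ a.s.\ and satisfies \eqref{eq:rep} for all
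$A\in\A_+$.
\item[(ii)] If in addition $\|\cdot\|^\alpha$ is not positively polynomial,
only one law on $\hS$ satisfies \eqref{eq:rep} for all $A\in\A_+$. In this case
$X$ is regularly varying if and only if $\Theta\in E$ a.s.
\item[(iii)] For every random element $\Theta$ of $\hS$, there is a sequence
$X$ of finite random length that satisfies \textbf{(A1)}, \textbf{(T+)} and
\eqref{eq:rep} for all $A\in\A_+$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pos}.

\subsection{Extension to real matrices}
Cancellation between coordinates gives more information on $X$. Its only effect
on the set of possible $\Theta$ is a constraint on the coordinatewise mean
$\E\Theta=(\E\Theta_j)_{j\ge1}$.

\begin{theorem}\label{th:real}
Assume \textbf{(A0)} and let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $X$ satisfies \textbf{(A1)} and \textbf{(T)}, every spectral
vector of $X$ satisfies \eqref{eq:rep} for all $A\in\A$.
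\item[(ii)] Let $\Theta$ be a random element of $\hS$. There is an $X$ that
satisfies \textbf{(A1)}, \textbf{(T)} and \eqref{eq:rep} for all $A\in\A$ if
and only if $\E\Theta\in E$. One can then take $X$ of finite random length.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:real}. For the $\ell^\infty$ norm,
$\E\Theta\in c_0$ means that $\Theta_j\to0$ in probability.

\subsection{A Cram\'er--Wold theorem}

\begin{theorem}\label{th:cw}
Assume \textbf{(A0)} and fix $\alpha>0$.
\begin{enumerate}
\item[(i)] Every $X$ satisfying \textbf{(A1)} and \textbf{(T+)} is regularly
varying if and only if $\hE=E$ and $\|\cdot\|^\alpha$ is not positively
polynomial.
\item[(ii)] Every $X$ satisfying \textbf{(A1)} and \textbf{(T)} is regularly
varying if and only if $\hE=E$ and $\|\cdot\|^\alpha$ is not polynomial.
\item[(iii)] Consider the $X$ that satisfy \textbf{(A1)} and for which
$\P(f(X)>x)/V(x)$ converges for every nonnegative $f\in E^*$. All of them are
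regularly varying if and only if $\|\cdot\|$ is equivalent to $\|\cdot\|_1$ and
$\alpha\notin\N$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:cw}. All the counterexamples constructed there
have finite length.

\begin{corollary}
For the $\ell^p$ norm, $1\le p\le\infty$, and under \textbf{(A1)}, the
existence of tail constants fails to imply regular variation in exactly the
following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Tail constants exist for all & Exceptional cases\\
\hline
nonnegative continuous linear forms & $p>1$, or $\alpha\in\N$\\
bounded nonnegative matrices & $p=\infty$, or $p\in\N$ and $\alpha\in p\N$\\
bounded real matrices & $p=\infty$, or $p\in2\N$ and $\alpha\in p\N$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
We have $\hE=E$ exactly when $p<\infty$. Suppose that $(1+s^p)^{\alpha/p}$ is a
polynomial $\pi(s)$ for $s\ge0$. Its behaviour at $0$ and at infinity gives
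$p,\alpha\in\N$. Since $\pi^p=(1+s^p)^\alpha$ and $1+s^p$ has simple roots, $p$
divides $\alpha$. If $(1+|s|^p)^{\alpha/p}$ is a polynomial on $\R$, the
expansion at $0$ also shows that $p$ is even. The converse statements are
clear, and Theorem \ref{th:cw} applies.
\end{proof}

\begin{remark}
No countable family of matrices can replace $\A_+$ or $\A$. Given such a family
$(A_m)$, choose $j_k\to\infty$ such that $\|A_me_{j_k}\|$ converges for each
$m$. Let $R$ be Pareto distributed and $X=Re_{j_{\lfloor R\rfloor}}$. All the
$c(A_m)$ exist by Lemma \ref{lem:build} below, but the only spectral vector is
$0$. The same example shows why we vary the matrix and not the norm: every norm
satisfying \eqref{eq:between} gives $\|X\|=R$.
\end{remark}

\section{Applications}

We use Potter's bound in the following form. If $V$ is a tail function,
regularly varying with index $-\alpha$, and $\eps>0$, then
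\begin{equation}\label{eq:potter}
V(x/y)/V(x)\le C(1+y^{\alpha+\eps}),\qquad y>0,\ x\ge x_0 .
\end{equation}

\subsection{Random matrices and ruin probabilities}
Breiman's formula remains available when $X$ has tail constants but is not
regularly varying.

\begin{corollary}
Assume \textbf{(A0)}, \textbf{(A1)} and \textbf{(T+)}. Let $A$ be a random
element of $\A_+$, independent of $X$, with $\E\|A\|^{\alpha+\eps}<\infty$ for
some $\eps>0$. If $\Theta$ is a spectral vector of $X$ independent of $A$, then
\[
\lim_{x\to\infty}\P(\|AX\|>x)/V(x)=\E\|A\Theta\|^\alpha .
\]
\end{corollary}

\begin{proof}
Condition on $A$ and apply Theorem \ref{th:pos}(i). The convergence is
dominated by \eqref{eq:potter} with $y=\|A\|$.
\end{proof}

For example, take the $\ell^\infty$ norm and let the intake $X_k$ arrive at time
$k$. Let the elimination rate $\omega>0$ be independent of $X$, with
$\E\omega^{-\alpha-\eps}<\infty$. The infinite-horizon ruin probability is then
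\[
\P\Big(\sup_{t}\sum_{k\le t}X_ke^{-\omega(t-k)}>x\Big)\sim
V(x)\,\E\Big(\sup_{i\in\N}\sum_{k\le i}\Theta_ke^{-\omega(i-k)}\Big)^\alpha .
\]

\subsection{Breiman's constant without moments of the length}
We turn to the model $C(N)=A(N)X(N)$ of \cite{TW}. Let $X_1,X_2,\ldots$ be
nonnegative, with a common tail $\oF$ that is regularly varying with index
$-\alpha$. Assume that $\P(X_i>x,X_j>x)=o(\oF(x))$ for $i\ne j$. Let $N$ be a
finite random length and $A(N)$ a nonnegative random $N\times N$ matrix, the
pair being independent of $(X_k)$. Write $A_k$ for the $k$-th column of $A(N)$,
with $A_k=0$ for $k>N$. Keeping only the claims with labels in a set
$B\subset\N$ gives
\[
C_B=\sum_{k\in B}X_kA_k,\qquad C_\N=C(N).
\]

\begin{corollary}
Assume \textbf{(A0)}, and assume that each $\|A_k\|$ has a finite moment of
some order larger than $\alpha$. If $\P(\|C_B\|>x)/\oF(x)$ has a finite limit
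for every $B\subset\N$, then this limit is $\sum_{k\in B}\E\|A_k\|^\alpha$.
\end{corollary}

\begin{proof}
Let $B$ be finite. The vector $(X_k)_{k\in B}$ is regularly varying, with limit
measure carried by the axes. Given the columns, the ratio therefore tends to
$\sum_{k\in B}\|A_k\|^\alpha$. A union bound and \eqref{eq:potter} allow us to
integrate. For general $B$, apply Lemma \ref{lem:loss} below to
$Y_k=X_kA_k1_{\{k\in B\}}$, with $V=\oF$.
\end{proof}

Hence, whatever the law of $N$, a finite tail constant of $C(N)$ that differs
from the one in \cite{TW} is unstable. Deleting a suitable deterministic set of
claims destroys the convergence.

\subsection{The boundary of the moment condition}
Regular variation of $C(N)$ is proved in \cite{TW} under the condition
$\E[\|A(N)\|^{\alpha+\eps}N^{1+\alpha+\eps}]<\infty$. If the first exponent is
lowered to $\alpha$, the spectral vector can leave $E$.

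Take the $\ell^\infty$ norm. Let $R,X_1,X_2,\ldots$ be i.i.d.\ with tail
$\oF(x)=x^{-\alpha}(1+\log x)^{-2}$, $x\ge1$, so that $\E R^\alpha=1+\alpha$.
Independently, let $\xi=(\xi_j)$ have independent Bernoulli coordinates with
means $1/j$. Put $N=1+\lfloor\log(1+\log R)\rfloor$. Let $A(N)$ have first
column $RP_N\xi$ and all other columns zero. As in the shot noise examples of
\cite{TW}, the law of the entries depends on $N$.

\begin{proposition}
In this model $\E[\|A(N)\|^\alpha N^k]<\infty$ for all $k$, and $C(N)$
satisfies \textbf{(A1)} and \textbf{(T)}. Its spectral vector lies outside
$c_0$ with probability $1/2$, so $C(N)$ is not regularly varying.
\end{proposition}

\begin{proof}
Since $\xi_1=1$, we have $\|A(N)\|=R$, and the moment bounds follow by
integration. Let $H\in\A$ with $\|H\|\le1$, so that
$\|HC(N)\|=RX_1\|HP_N\xi\|$. The sequence $P_n\xi$ is within $1/n$ of
$\E[\xi\mid\xi_1,\ldots,\xi_n]$. By Lemma \ref{lem:mart} below,
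$\|HP_n\xi\|\to\|H\xi\|$ a.s.

Fix $L>1$ and let $x>L^2$. Split the event $\{\|HC(N)\|>x\}$ into the three
disjoint parts where $R\le L$, where $X_1\le L$, and where $\min(R,X_1)>L$.
After division by $\oF(x)$, the first two probabilities tend to
\[
\E[R^\alpha\|HP_N\xi\|^\alpha;R\le L]\qquad\text{and}\qquad
\E[X_1^\alpha;X_1\le L]\;\E\|H\xi\|^\alpha .
\]
This follows by dominated convergence, conditioning on $(R,\xi)$ in the first
case and on $(X_1,\xi)$ in the second. For $1\le y\le\sqrt x$ we have
$\oF(x/y)\le4y^\alpha\oF(x)$. The third probability is thus at most
$8\E[R^\alpha;R>L]\oF(x)+\oF(\sqrt x)^2$, and $\oF(\sqrt x)^2=o(\oF(x))$.
Letting $L\to\infty$ gives
\[
\frac{\P(\|HC(N)\|>x)}{\oF(x)}\longrightarrow
\E[R^\alpha\|HP_N\xi\|^\alpha]+(1+\alpha)\E\|H\xi\|^\alpha .
\]
For $H=I$ both terms equal $1+\alpha$. So \eqref{eq:rep} holds for the equal
mixture of a law on $c_{00}$ and the law of $\xi$. By the Borel--Cantelli lemma
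$\xi\notin c_0$ a.s., and Theorem \ref{th:pos}(ii) concludes the proof.
\end{proof}

\section{Proofs of the main results}

\subsection{Preliminaries}
In the first two lemmas, $V$ is any positive function that is regularly
varying with index $-\alpha<0$. We begin with the lemma that replaces
tightness.

\begin{lemma}\label{lem:loss}
Let $Y_1,Y_2,\ldots$ be random elements of $\hE_+$, and put
$Y_B=\sum_{j\in B}Y_j$ coordinatewise. Assume that $\|Y_{(d,\infty)}\|\to0$
a.s., and that
\[
\gamma(B)=\lim_{x\to\infty}\P(\|Y_B\|>x)/V(x)
\]
exists and is finite for every $B\subset\N$. Then
$\gamma([1,d])\uparrow\gamma(\N)$.
\end{lemma}

\begin{proof}
The set function $\gamma$ is monotone. Let $\gamma_0=\lim_d\gamma([1,d])$ and
fix $\eps\in(0,1)$. Starting from $d_0=0$, choose alternately $x_k>k$ and
$d_{k+1}>d_k$ such that
\begin{align*}
\P\big(\|Y_{[1,d_k]}\|>(1-\eps)x_k\big)
 &\le\big((1-\eps)^{-\alpha}\gamma_0+\eps\big)V(x_k),\\
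\P\big(\|Y_{(d_{k+1},\infty)}\|>\eps x_k\big)&\le\eps V(x_k).
\end{align*}
Let $G_k=(d_k,d_{k+1}]$. If $B\cap G_k=\emptyset$, then
$Y_B\le Y_{[1,d_k]}+Y_{(d_{k+1},\infty)}$. If $B$ misses infinitely many $G_k$,
we may compute $\gamma(B)$ along the corresponding levels $x_k$. This gives
\begin{equation}\label{eq:gap}
\gamma(B)\le(1-\eps)^{-\alpha}\gamma_0+2\eps .
\end{equation}

Fix an integer $L>1/\eps$. For $1\le l\le L$, let $B_l$ be the union of the
$G_k$ with $k\not\equiv l\pmod L$. Each $B_l$ satisfies \eqref{eq:gap}. Since
$\sum_lY_{B_l}=(L-1)Y_\N$, the triangle inequality gives
\[
\sum_{l=1}^L\big(\|Y_\N\|-\|Y_{B_l}\|\big)\le\|Y_\N\| .
\]
The terms are nonnegative, so at most $1/\eps$ of them exceed $\eps\|Y_\N\|$.
On the event $\{\|Y_\N\|>x\}$, at least $L-1/\eps$ of the $\|Y_{B_l}\|$
therefore exceed $(1-\eps)x$. Taking expectations and limits, we get
\[
(L-1/\eps)\gamma(\N)\le
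L(1-\eps)^{-\alpha}\big((1-\eps)^{-\alpha}\gamma_0+2\eps\big).
\]
Divide by $L$, let $L\to\infty$, and then let $\eps\to0$.
\end{proof}

Measures on $\R_+^d\setminus\{0\}$ are said to converge if they do so against
all bounded continuous functions that vanish near $0$. Let $\Sigma_d$ be the
simplex $\{w\in\R_+^d:\sum_jw_j=1\}$. By polarisation, the functions
\begin{equation}\label{eq:powers}
w\mapsto\langle a,w\rangle^k,\qquad a\in\mathbb Q_+^d,\ k\ge0,
\end{equation}
span the polynomials. Hence they determine finite signed measures on
$\Sigma_d$.

\begin{lemma}\label{lem:hom}
Let $Z$ be a random vector in $\R_+^d$ such that
$\P(\langle a,Z\rangle>x)/V(x)$ has a finite limit $\kappa(a)$ for every
$a\in\R_+^d$. Then every sequence $x_n\to\infty$ has a subsequence along which
$\P(Z/x_n\in\cdot)/V(x_n)$ converges. Each limit $\mu$, possibly zero, is
homogeneous: $\mu(\lambda\,\cdot)=\lambda^{-\alpha}\mu$ for all $\lambda>0$.
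\end{lemma}

\begin{proof}
The hypothesis for $a=\mathbf 1=(1,\ldots,1)$, Prokhorov's theorem and a
diagonal argument give the subsequence. Its limit satisfies
\begin{equation}\label{eq:half}
\mu(\langle a,z\rangle>r)=\kappa(a)r^{-\alpha},\qquad a\in\R_+^d,\ r>0.
\end{equation}
Write $z=rw$ with $w\in\Sigma_d$. By \eqref{eq:half}, we can disintegrate $\mu$
as $\alpha r^{-\alpha-1}dr\,\sigma_r(dw)$, where each $\sigma_r$ has mass
$\kappa(\mathbf 1)$. The measure $\mu'=\lambda^\alpha\mu(\lambda\,\cdot)$ also
satisfies \eqref{eq:half}, and its kernel is $\sigma_{\lambda r}$.

Fix $a$ and $k\ge1$, and put $m(r)=\int\langle a,w\rangle^k\sigma_r(dw)$. This
function is bounded. For $\psi\in C_c^\infty(0,\infty)$ and $0\le t\le1$,
relation \eqref{eq:half} for the vector $\mathbf 1+ta$ gives
\[
\int\psi\big(r+tr\langle a,w\rangle\big)\,d(\mu-\mu')=0 .
\]
Only a fixed compact range of $r$ contributes. Differentiating $k$ times at
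$t=0$, we obtain
\[
\int_0^\infty\psi^{(k)}(r)\,r^{k-\alpha-1}\big(m(r)-m(\lambda r)\big)\,dr=0 .
\]
Thus $r^{k-\alpha-1}(m(r)-m(\lambda r))$ is a.e.\ a polynomial. A linear
combination of powers of $r$ that is bounded on $(0,\infty)$ is constant, so
$m(r)-m(\lambda r)=b$ a.e.\ for some $b$. Then $m(r)-m(\lambda^nr)=nb$ a.e.\
for all $n$, which forces $b=0$. As the family \eqref{eq:powers} is countable,
$\sigma_r=\sigma_{\lambda r}$ for a.e.\ $r$. Hence $\mu=\mu'$.
\end{proof}

\begin{lemma}\label{lem:unique}
If $\|\cdot\|^\alpha$ is not positively polynomial, the numbers
$\E\|A\Theta\|^\alpha$, $A\in\A_+$, determine the law of a random element
$\Theta$ of $\hS$. If $\|\cdot\|^\alpha$ is not polynomial, the same holds with
$\A$ in place of $\A_+$.
\end{lemma}

\begin{proof}
There are $u,v\in c_{00}$, nonnegative in the first case, such that
$\phi(s)=\|u+sv\|^\alpha$ is not a polynomial on $(0,\infty)$. Otherwise
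$\|\cdot\|^\alpha$ would be a polynomial in each coordinate separately, of
degree at most $\alpha$ by its growth. This would hold on $\R_+$ in the first
case. In the second it would hold on every right half-line, hence on $\R$.
Lagrange interpolation in each coordinate would then contradict the hypothesis.

Let $\Theta$ and $\Theta'$ give the same numbers, and fix $d$. Define a finite
measure on $\Sigma_d$ by
\[
\sigma=\E\big[\|P_d\Theta\|_1^\alpha;\ P_d\Theta\ne0,\
P_d\Theta/\|P_d\Theta\|_1\in\cdot\,\big].
\]
Define $\sigma'$ in the same way and put $\Delta=\sigma-\sigma'$. For $s>0$,
$t\ge0$ and $a\in\R_+^d$, the matrix
$Az=(z_1+\cdots+z_d)(u+sv)+t\langle a,P_dz\rangle v$ belongs to the class under
consideration. Hence $\int\phi(s+t\langle a,w\rangle)\Delta(dw)=0$. Integrate
in $s$ against $\psi\in C_c^\infty(0,\infty)$, extended by zero, to get
\[
\int_{\Sigma_d}\int_0^\infty\phi(s)\,\psi(s-t\langle a,w\rangle)\,ds\,\Delta(dw)=0.
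\]
The $k$-th derivative at $t=0$ yields
\[
\int_0^\infty\phi\,\psi^{(k)}\,ds\cdot\int\langle a,w\rangle^k\Delta(dw)=0 .
\]
Since $\phi$ is not a polynomial, for each $k\ge0$ some $\psi$ makes the first
factor nonzero. So $\Delta=0$.

It follows that $\E[\|P_d\Theta\|^\alpha g(P_d\Theta/\|P_d\Theta\|);P_d\Theta\ne0]$
is unchanged when $\Theta$ is replaced by $\Theta'$, for every continuous $g$
on $[0,1]^\N$. Letting $d\to\infty$ gives $\E g(\Theta)=\E g(\Theta')$.
\end{proof}

The next two lemmas serve to construct sequences with prescribed constants.

\begin{lemma}\label{lem:build}
Let $\P(R>r)=r^{-\alpha}$ for $r\ge1$. Let $(U_r)_{r\ge1}$ be a jointly
measurable process in the unit ball of $E_+$, independent of $R$, and put
$X=RU_R$. For $A\in\A$,
\begin{equation}\label{eq:build}
x^\alpha\P(\|AX\|>x)=\int_{1/x}^\infty\P(s\|AU_{xs}\|>1)\,\alpha s^{-\alpha-1}ds .
\end{equation}
If $\|AU_r\|$ converges in law to $\eta$ as $r\to\infty$, this quantity tends
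to $\E\eta^\alpha$.
\end{lemma}

\begin{proof}
Condition on $R=xs$. The integrand vanishes when $s\|A\|\le1$, so dominated
convergence applies.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\Theta$ be a random element of $\hS$, and let $\mathcal F_k$ be increasing
finite $\sigma$-fields that generate $\sigma(\Theta)$. Put
$M_k=\E[\Theta\mid\mathcal F_k]$, coordinatewise. Then $\|M_k\|\le1$, and
$\|AM_k\|\to\|A\Theta\|$ a.s.\ for every $A\in\A$.
\end{lemma}

\begin{proof}
By Fubini's theorem in each row, $AM_k=\E[A\Theta\mid\mathcal F_k]$. So
$AM_k\to A\Theta$ coordinatewise a.s., and lower semicontinuity gives
$\liminf\|AM_k\|\ge\|A\Theta\|$. Jensen's inequality, applied to each
$P_nA\Theta$, gives $\|AM_k\|\le\E[\|A\Theta\|\mid\mathcal F_k]$. The right side
tends to $\|A\Theta\|$ a.s., and it equals $1$ for $A=I$.
\end{proof}

The last lemma is a lattice form of James's theorem \cite{Ja}.

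\begin{lemma}\label{lem:james}
Suppose that $\hE\ne E$. For every $\eps>0$ there are nonnegative
$u_1,u_2,\ldots\in c_{00}$, supported on successive disjoint intervals, such
that
\[
\sup_k|t_k|\le\Big\|\sum_kt_ku_k\Big\|\le(1+\eps)\sup_k|t_k|,
\qquad t\in\ell^\infty .
\]
Moreover, $\|\cdot\|^\alpha$ is not positively polynomial.
\end{lemma}

\begin{proof}
Take $z\in\hE_+\setminus E$, scaled so that $1<\lim_d\|Q_dz\|<1+\eps$. Choose
$d_0$ with $\|Q_{d_0}z\|\le1+\eps$. Then choose $d_1<d_2<\cdots$ so that
$u_k=P_{(d_{k-1},d_k]}z$ has norm at least $1$. Both inequalities follow from
\textbf{(A0)}. If $\|\cdot\|^\alpha$ were positively polynomial, letting
$\eps\to0$ would make $\max(t_1,t_2)^\alpha$ a pointwise limit on $\R_+^2$ of
polynomials of degree $\alpha$. Such a limit is a polynomial, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:pos}}\label{sec:pos}

(i) For $A\in\A_+$, apply Lemma \ref{lem:loss} to $Y_j=X_jAe_j$. Here
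$Y_B=AP_BX$, the matrix $AP_B$ is in $\A_+$, and $\|AQ_dX\|\to0$ because
$X\in E$. We obtain
\begin{equation}\label{eq:noloss}
c(AP_d)\uparrow c(A),\qquad A\in\A_+ .
\end{equation}
In particular $c(P_d)\uparrow1$.

Let $x_n\to\infty$ be a sequence that defines a spectral vector. Let
$(R_n,Z_n)$ have the law of $(\|X\|/x_n,X/x_n)$ given $\|X\|>x_n$. By
\textbf{(A1)}, $R_n$ converges in law to a Pareto variable of index $\alpha$.
The coordinates of $Z_n$ are bounded by $R_n$. Along a subsequence, $(R_n,Z_n)$
therefore converges in law to some $(R,Z)$ in $[1,\infty)\times\R_+^\N$. Lower
semicontinuity gives $\|Z\|\le R$.

Matrices with one nonzero row show that Lemma \ref{lem:hom} applies to $P_dX$.
Along a further subsequence, $\P(P_dX/x_n\in\cdot)/V(x_n)$ converges to a
homogeneous measure $\mu_d$ for every $d$. Since $\|P_dX\|>x_n$ implies
$\|X\|>x_n$, the law of $P_dZ$ agrees with $\mu_d$ on the open set
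$\{\|z\|>1\}$. Hence
\[
\P(\|P_dZ\|>r)=c(P_d)r^{-\alpha},\qquad r\ge1 .
\]
Letting $d\to\infty$ shows that $\|Z\|$ has the law of $R$, so $\|Z\|=R$ a.s.
Thus $\Theta=Z/R$ lies in $\hS$. As the limit in law of $Z_n/R_n$, it is the
given spectral vector.

For $g$ continuous on $[0,1]^\N$ and $r\ge1$, homogeneity of $\mu_d$ gives
\[
\E\Big[g\Big(\frac{P_dZ}{\|P_dZ\|}\Big);\|P_dZ\|>r\Big]
=r^{-\alpha}\,\E\Big[g\Big(\frac{P_dZ}{\|P_dZ\|}\Big);\|P_dZ\|>1\Big].
\]
In the limit, $\E[g(\Theta);R>r]=r^{-\alpha}\E g(\Theta)$. So $R$ and $\Theta$
are independent.

Let $A\in\A$ with $\|A\|\le1$. The map $z\mapsto\|AP_dz\|$ is continuous on
$\R_+^\N$, and $R\|AP_d\Theta\|$ has no atom at $1$. Whenever $c(AP_d)$ exists,
it follows that
\begin{equation}\label{eq:finite}
c(AP_d)=\lim_n\P(\|AP_dZ_n\|>1)=\P(R\|AP_d\Theta\|>1)=\E\|AP_d\Theta\|^\alpha .
\end{equation}
By scaling, the two extreme terms are equal without the restriction
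$\|A\|\le1$. For $A\in\A_+$, relations \eqref{eq:mon}, \eqref{eq:noloss} and
\eqref{eq:finite} give \eqref{eq:rep}.

\smallskip
(ii) Uniqueness is Lemma \ref{lem:unique}. All spectral vectors thus have the
same law, so $\Theta^{(x)}$ converges in law to $\Theta$ in $[0,1]^\N$. If $X$
is regularly varying, then clearly $\Theta\in E$ a.s. Conversely, for $\eps>0$,
\begin{equation}\label{eq:tight}
\limsup_{x\to\infty}\P(\|Q_d\Theta^{(x)}\|>\eps)\le\eps^{-\alpha}c(Q_d)
=\eps^{-\alpha}\E\|Q_d\Theta\|^\alpha .
\end{equation}
If $\Theta\in E$ a.s., the right side tends to $0$ as $d\to\infty$. The
approximation theorem \cite[Theorem 3.2]{Bi} then gives convergence in law in
$E$.

\smallskip
(iii) Apply Lemma \ref{lem:build} with $U_r=P_{1+\lfloor\log r\rfloor}\Theta$.
By \eqref{eq:mon}, $x^\alpha\P(\|AX\|>x)\to\E\|A\Theta\|^\alpha$ for all
$A\in\A_+$. The choice $A=I$ gives $V(x)\sim x^{-\alpha}$. \qed

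\subsection{Proof of Theorem \ref{th:real}}\label{sec:real}

We start with the construction in (ii). Suppose that $\E\Theta\in E$, and take
$M_k$ as in Lemma \ref{lem:mart}. On an atom $G$ of $\mathcal F_k$ with
$\P(G)>0$, we have $0\le M_k\le\E\Theta/\P(G)$. So $M_k$ takes finitely many
values, all in $E_+$, and we can choose $d_k$ with $\|Q_{d_k}M_k\|\le1/k$. Put
$U_r=P_{d_k}M_k$ for $k\le r<k+1$. Lemmas \ref{lem:mart} and \ref{lem:build}
give the required $X$.

Now let $X$ satisfy \textbf{(A1)} and \textbf{(T)}, and let $\Theta$ be a
spectral vector, obtained along $x_n\to\infty$.

Suppose first that $\hE=E$. Then $c(Q_d)=\E\|Q_d\Theta\|^\alpha\to0$. For
$A\in\A$ and $0<\eps<1$, the triangle inequality gives
\[
c(A)\le(1-\eps)^{-\alpha}c(AP_d)+(\|A\|/\eps)^\alpha c(Q_d),
\]
and the same bound with $c(A)$ and $c(AP_d)$ exchanged. Hence
$c(AP_d)\to c(A)$, and \eqref{eq:finite} gives (i). The necessity in (ii) is
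automatic, since the mean of any random element of $\hS$ lies in $\hE=E$.

From now on $\hE\ne E$. By Lemmas \ref{lem:james} and \ref{lem:unique}, any
random element of $\hS$ that satisfies \eqref{eq:rep} has the law of $\Theta$.
So it remains to prove (i) and that $\E\Theta\in E$. We write $\Theta^n$ for
$\Theta^{(x_n)}$. For a nonempty, countable, bounded set $D\subset E^*$, put
\[
q_D(u)=\sup_{f\in D}|f(u)|,\qquad u\in\hE .
\]
Since $E$ is separable, every continuous seminorm on $E$ is the restriction of
some $q_D$.

\medskip
\noindent\emph{Step 1. For every continuous seminorm $q$ on $E$, the following
limits exist and agree:}
\begin{equation}\label{eq:cq}
c(q):=\lim_{x\to\infty}\frac{\P(q(X)>x)}{V(x)}
=\lim_{x\to\infty}\E q(\Theta^{(x)})^\alpha .
\end{equation}

Write $q=\sup_k|f_k|$ and take $u_k$ from Lemma \ref{lem:james}. The formula
$Au=\sum_kf_k(u)u_k$ defines a bounded matrix, with
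$q(u)\le\|Au\|\le(1+\eps)q(u)$ on $E$. Therefore
\[
\limsup_{x\to\infty}\frac{\P(q(X)>x)}{V(x)}\le c(A)\le
(1+\eps)^\alpha\liminf_{x\to\infty}\frac{\P(q(X)>x)}{V(x)} .
\]
As $\eps$ is arbitrary, the first limit exists.

Nonnegative combinations of $\|\cdot\|$ and $q$ are continuous seminorms, so
Lemma \ref{lem:hom} applies to the vector $(\|X\|,q(X))$. This vector lies in a
cone $\{z_2\le Cz_1\}$. Along a sequence of levels with homogeneous limit
$\mu$, polar coordinates give
\[
\E q(\Theta^{(x)})^\alpha\longrightarrow\int_{z_1>1}(z_2/z_1)^\alpha\,d\mu
=\mu(z_2>1)=c(q).
\]
Every sequence of levels has such a subsequence, and \eqref{eq:cq} follows.

\medskip
\noindent\emph{Step 2. For countable $D\subset E^*$, the family
$(f(\Theta^n))_{f\in D}$ converges in law to $(f(\Theta))_{f\in D}$ in $\R^D$.}

This holds if each $f$ is replaced by $f\circ P_d$. By Step 1 and Theorem
\ref{th:pos}(i), applied to a matrix with one nonzero row,
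\[
\limsup_n\E|f(Q_d\Theta^n)|^\alpha\le\lim_n\E\big(|f|(Q_d\Theta^n)\big)^\alpha
=\E\big(|f|(Q_d\Theta)\big)^\alpha .
\]
The right side tends to $0$ as $d\to\infty$, by dominated convergence. Apply
\cite[Theorem 3.2]{Bi} to each finite subfamily.

\medskip
\noindent\emph{Step 3. Let $D_1\supset D_2\supset\cdots$ be nonempty, countable
and bounded, with $q_{D_m}(u)\to0$ for every $u\in E$. Then}
\begin{equation}\label{eq:hump}
\lim_mc(q_{D_m})\le\lim_m\E q_{D_m}(\Theta)^\alpha .
\end{equation}

Let $a$ be the left side. Fix $m_1$ and put $b=\E q_{D_{m_1}}(\Theta)^\alpha$.
It suffices to show that $a\le b$. Given $m_k$, we make three choices. By
\eqref{eq:cq} and monotone convergence, there are $n_k\ge k$ and a nonempty
finite set $F_k\subset D_{m_k}$ with
\[
\E q_{F_k}(\Theta^{n_k})^\alpha\ge a-1/k .
\]
By Step 2, there is $n_k'\ge k$ with
\[
\E q_{F_1\cup\cdots\cup F_k}(\Theta^{n_k'})^\alpha\le b+1/k .
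\]
Since $\Theta^{n_k'}\in E$, there is $m_{k+1}>m_k$ with
$\E q_{D_{m_{k+1}}}(\Theta^{n_k'})^\alpha\le1/k$.

Let $F=\bigcup_kF_k$. Then
$q_{F_k}\le q_F\le\max(q_{F_1\cup\cdots\cup F_k},q_{D_{m_{k+1}}})$. Computing
$c(q_F)$ along $(n_k)$ and along $(n_k')$ gives $a\le c(q_F)\le b$.

\medskip
\noindent\emph{Step 4. For every nonempty, countable, bounded $D\subset E^*$,}
\begin{equation}\label{eq:sup}
c(q_D)=\E q_D(\Theta)^\alpha .
\end{equation}

The idea is that an excess on the left would increase the oscillation of
$f\mapsto f(\Theta^n)$ near some functional, and Step 3 forbids this.

We may assume $D=-D$. Let $K$ be the weak$^*$ closure of $D$. It is compact and
metrisable; fix a metric $\rho$ and a countable base $\mathcal U$ of nonempty
open sets of $K$. For a bounded function $z$ on $D$, $U\in\mathcal U$ and
$m\in\N$, put
\[
w_{U,m}(z)=\sup\{|z(f)-z(g)|:f,g\in D\cap U,\ \rho(f,g)<1/m\}.
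\]
Let $D_{U,m}$ be the set of the differences $f-g$ appearing here. For $u\in E$,
the function $f\mapsto f(u)$ is uniformly continuous on $K$. Hence
$q_{D_{U,m}}(u)\to0$ as $m\to\infty$, and Step 3 applies for each $U$.

Put $Z_n(f)=f(\Theta^n)$ for $f\in D$. Enumerate $D$, and let $\tau_n$ be its
first element with $Z_n(\tau_n)>\sup_DZ_n-1/n$. The tuples
\[
\Big(Z_n,\ \sup_DZ_n,\ \tau_n,\ (w_{U,m}(Z_n))_{U,m}\Big)
\]
take values in a compact metrisable product space. Pass to a subsequence that
converges in law to some $(Z,\Lambda,\tau,(W_{U,m}))$. Each tuple is a Borel
function of $Z_n$, so by Skorokhod's representation we may assume that the
convergence is almost sure. By Step 2, $Z$ has the law of
$(f(\Theta))_{f\in D}$. By Step 1,
\[
\E\Lambda^\alpha=c(q_D),\qquad\E W_{U,m}^\alpha=c(q_{D_{U,m}}).
\]
Pointwise convergence of $Z_n$ gives $\Lambda\ge\sup_DZ$ and
$W_{U,m}\ge w_{U,m}(Z)$. Both sides of the last inequality decrease in $m$, and
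\eqref{eq:hump} reads
\[
\E\big(\inf_mW_{U,m}\big)^\alpha\le\E\big(\inf_mw_{U,m}(Z)\big)^\alpha .
\]
So almost surely, for all $U\in\mathcal U$,
\begin{equation}\label{eq:osc}
\inf_mW_{U,m}=\inf_mw_{U,m}(Z)\le\sup_DZ-\inf_{D\cap U}Z .
\end{equation}

Fix an outcome for which the convergence and \eqref{eq:osc} hold, and set
\[
\zeta=\sup\Big\{\inf_{D\cap U}Z:\ \tau\in U\in\mathcal U\Big\}.
\]
Let $\tau\in U\in\mathcal U$, $m\in\N$ and $\eps>0$. Some member of
$\mathcal U$ contains $\tau$ and lies both in $U$ and in the open ball of
radius $1/m$ around $\tau$. So there is $g\in D\cap U$ with $\rho(g,\tau)<1/m$
and $Z(g)\le\zeta+\eps$. For large $n$ we have $\tau_n\in D\cap U$ and
$\rho(\tau_n,g)<1/m$. Hence
\[
W_{U,m}\ge\lim_n\big(Z_n(\tau_n)-Z_n(g)\big)=\Lambda-Z(g)\ge\Lambda-\zeta-\eps .
\]
With \eqref{eq:osc}, this gives $\Lambda-\zeta+\inf_{D\cap U}Z\le\sup_DZ$ for
every $U\in\mathcal U$ containing $\tau$. The supremum over such $U$ yields
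$\Lambda\le\sup_DZ$. Thus $\Lambda=\sup_DZ$ a.s., which proves \eqref{eq:sup}.

Given $A\in\A$, take $D=\{g\circ A\}$, where $g$ runs over the finitely
supported functionals with rational coefficients and norm at most $1$. Then
$q_D(u)=\|Au\|$ for all $u\in\hE$. So \eqref{eq:sup} proves (i).

\medskip
\noindent\emph{Step 5. $\E\Theta\in E$.}

Suppose not. Then there are $\eps>0$ and successive finite intervals $I_k$ with
$\|P_{I_k}\E\Theta\|\ge\eps$. Choose nonnegative functionals $f_k$ of norm at
most $1$, supported on $I_k$, with $\E f_k(\Theta)\ge\eps$. The variables
$f_k(\Theta)$ lie in $[0,1]$. By weak compactness in $L^2$ and Mazur's lemma,
there are finite convex combinations $g_k$ of $\{f_j:j\ge k\}$ such that
$g_k(\Theta)$ converges a.s.\ to a variable $\eta\ge0$ with $\E\eta\ge\eps$.

Let $D_m=\{g_k-g_l:k,l\ge m\}$. For $u\in E$ we have $g_l(u)\to0$, so
$q_{D_m}\ge|g_m|$ on $E$. By \eqref{eq:sup},
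\[
\E q_{D_m}(\Theta)^\alpha=c(q_{D_m})\ge c(q_{\{g_m\}})=\E g_m(\Theta)^\alpha .
\]
The left side tends to $0$, because $(g_k(\Theta))$ is a.s.\ a Cauchy sequence.
The right side tends to $\E\eta^\alpha>0$. This contradiction completes the
proof. \qed

\subsection{Proof of Theorem \ref{th:cw}}\label{sec:cw}

\noindent\emph{Sufficiency in (i) and (ii).} For (i), this is Theorem
\ref{th:pos}(ii). For (ii), Theorem \ref{th:real}(i) and Lemma
\ref{lem:unique} show that all spectral vectors have the same law. Since
$\hE=E$, relation \eqref{eq:tight} again gives convergence in law in $E$.

\smallskip
\noindent\emph{Necessity of $\hE=E$.} Suppose that $\hE\ne E$, and take $u_k$
from Lemma \ref{lem:james}. Let $\xi_k$ be independent Bernoulli variables with
means $1/k$. Put $W=\sum_k\xi_ku_k$ and $\Theta=W/\|W\|$. Since $\xi_1=1$, we
have $\|W\|\ge1$, so
\[
0\le\E\Theta\le\sum_ku_k/k\in E .
\]
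By the Borel--Cantelli lemma, $\Theta\notin E$ a.s. Theorem \ref{th:real}(ii)
gives an $X$ that satisfies \textbf{(A1)}, \textbf{(T)} and \eqref{eq:rep} with
this $\Theta$. By Lemma \ref{lem:james} and Theorem \ref{th:pos}(ii), $X$ is
not regularly varying.

\smallskip
\noindent\emph{The polynomial obstruction.} Let $\alpha\in\N$. Choose
$\alpha+3$ distinct points of norm one in $\R_+^2$, viewed as a subset of $E$.
The homogeneous polynomials of degree $\alpha$ in two variables form a space of
dimension $\alpha+1$. So some nonzero signed measure on these points
annihilates these polynomials and the constants. Its normalised positive and
negative parts are probability measures $\sigma_0$ and $\sigma_1$ with disjoint
finite supports and the same moments of degree $\alpha$.

Let $\beta(r)=\sin^2(\log(1+\log r))$. Apply Lemma \ref{lem:build} with $U_r$
of law $(1-\beta(r))\sigma_0+\beta(r)\sigma_1$, so that $\|X\|=R$. For every
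$s>0$ we have $\beta(xs)-\beta(x)\to0$. The probability that $\Theta^{(x)}$
lies in the support of $\sigma_1$ is therefore $\beta(x)+o(1)$, and $X$ is not
regularly varying. On the other hand, \eqref{eq:build} gives
\[
x^\alpha\P(\|AX\|>x)=(1-\beta(x))\int\|Az\|^\alpha\sigma_0(dz)
+\beta(x)\int\|Az\|^\alpha\sigma_1(dz)+o(1).
\]
So $c(A)$ exists whenever $z\mapsto\|Az\|^\alpha$ is a homogeneous polynomial
of degree $\alpha$ on $\R_+^2$.

This is the case for all $A\in\A_+$ if $\|\cdot\|^\alpha$ is positively
polynomial, and for all $A\in\A$ if it is polynomial. Indeed, the function is
then the pointwise limit of the homogeneous polynomials $\|P_nAz\|^\alpha$.
This completes the proof of (i) and (ii).

\smallskip
\noindent\emph{Proof of (iii).} If $\alpha\in\N$, then $f(z)^\alpha$ is a
homogeneous polynomial for every nonnegative linear form $f$. The last
construction is then a counterexample.

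Suppose that $\|\cdot\|$ is not equivalent to $\|\cdot\|_1$. Then there are
finitely supported probability vectors $\pi^k$ with $\|\pi^k\|\to0$. Let $J_k$
have law $\pi^k$. For every $f\in E^*$,
\[
\E|f(e_{J_k})|=|f|(\pi^k)\le\|f\|\,\|\pi^k\|\to0 .
\]
Use an independent fair coin to set $U_r=e_1$ or $U_r=e_{J_{\lfloor r\rfloor}}$.
By Lemma \ref{lem:build}, $X=RU_R$ has a tail constant for every nonnegative
$f\in E^*$, and $\|X\|=R$. Its spectral vector vanishes with probability $1/2$,
so $X$ is not regularly varying.

Finally, let the norm be equivalent to $\|\cdot\|_1$ and let $\alpha\notin\N$.
The linear form $\sum_jX_j=\|X\|_1$ has a positive tail constant, so
\textbf{(A1)} holds for the $\ell^1$ norm. For $A\in\A_+$, the variable
$\|AX\|_1$ is a nonnegative continuous linear form in $X$. Hence \textbf{(T+)}
also holds for the $\ell^1$ norm. By (i), $X$ is regularly varying for that
norm, and so for the equivalent norm $\|\cdot\|$. \qed

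\begin{thebibliography}{99}

\bibitem{BDM} B. Basrak, R. A. Davis and T. Mikosch, A characterization of
multivariate regular variation, \emph{Ann. Appl. Probab.} 12 (2002), 908--920.

\bibitem{BMM} B. Basrak, N. Milin\v{c}evi\'c and I. Molchanov,
\emph{Foundations of regular variation on topological spaces},
arXiv:2503.00921.

\bibitem{Bi} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd
ed., Wiley, 1999.

\bibitem{BL} J. Boman and F. Lindskog, Support theorems for the Radon transform
and Cram\'er--Wold theorems, \emph{J. Theoret. Probab.} 22 (2009), 683--710.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, A sharp concentration
inequality with applications, \emph{Random Structures Algorithms} 16 (2000),
277--292.

\bibitem{CHS} S. Cl\'emen\c{c}on, N. Huet and A. Sabourin, Regular variation in
Hilbert spaces and principal component analysis for functional extremes,
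arXiv:2308.01023.

\bibitem{Di} J. Diestel, \emph{Sequences and Series in Banach Spaces},
Springer, 1984.

\bibitem{DU} J. Diestel and J. J. Uhl, \emph{Vector Measures}, Amer. Math.
Soc., 1977.

\bibitem{Gr} L. \v{S}. Grinblat, Convergence of probability measures on
separable Banach spaces, \emph{Proc. Amer. Math. Soc.} 67 (1977), 321--323.

\bibitem{HL} H. Hult and F. Lindskog, On Kesten's counterexample to the
Cram\'er--Wold device for regular variation, \emph{Bernoulli} 12 (2006),
133--142.

\bibitem{Ja} R. C. James, Uniformly non-square Banach spaces, \emph{Ann. of
Math.} 80 (1964), 542--550.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer
feedforward networks with a nonpolynomial activation function can approximate
any function, \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy, Regularly varying measures
on metric spaces: hidden regular variation and hidden jumps, \emph{Probab.
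Surv.} 11 (2014), 270--314.

\bibitem{MS} T. Meinguet and J. Segers, Regularly varying time series in Banach
spaces, arXiv:1001.3262.

\bibitem{TW} C. Tillier and O. Wintenberger, Regular variation of a random
length sequence of random variables and application to risk assessment,
\emph{Extremes} 21 (2018), 27--56; arXiv:1606.08321.

\end{thebibliography}

\end{document}
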